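\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{algo}{Recursive Reconstruction Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Phase Retrieval Outside a Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
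The paper asks how many intensity measurements can be saved in $\C^N$ if the signals of an $n$-dimensional subspace need not be recovered.
The answer is one measurement per dimension.
For every $1\le n\le N-1$, a set of $4N-3-n$ explicit measurement vectors is given, together with an algebraic procedure which recovers every signal outside the subspace.
This number is proven to be the exact minimum whenever a certain binomial coefficient is odd, in particular for all $n$ if $N=2^a+1$. It always exceeds the minimum by less than $2\log_2(2N)$.
For arbitrary Hermitian measurements the corresponding number is $4N-3-2n$.
Stability under noise and recovery by semidefinite programming are treated as well.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

Detectors in optics and in quantum tomography record intensities, and the lost phases have to be inferred from redundancy in the data.
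A classical remedy is to let one part of the signal serve as a reference for the rest.
Such a scheme breaks down when the reference vanishes, that is, on a linear subspace.
A larger reference makes this subspace smaller, and one would like to know what this costs in measurements.

Much is known if no signal may be lost.
After the bound $4N-2$ in \cite{BCE}, it was shown in \cite{CEHV} that $4N-4$ generic vectors suffice in $\C^N$ and that this is optimal for $N=2^a+1$. Explicit ensembles of this size appear in \cite{BH,FMNW}.
Topological arguments give a lower bound $4N-\mathcal O(\log N)$ in every dimension \cite{HMW,WX}, and in $\C^4$ the minimum is eleven \cite{Vinzant,HK}.
At the other extreme, $2N$ vectors are sufficient and necessary if an arbitrary set of measure zero may be lost \cite{FSC,Finkelstein,BCE,Xu}.
That set is in general nonlinear, so it is hard to guarantee in advance that a signal avoids it.

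Pohl, Yang and Boche \cite{PYB} work between these extremes.
Their ensemble $\Psi$ of $4N-4$ vectors recovers every signal with $x[1]\neq0$, by an algebraic algorithm as well as by a semidefinite program (SDP).
Thus they give up one known hyperplane.
For a hyperplane the optimal count is essentially known to be $3N-2$. This follows from an argument of Finkelstein \cite{Finkelstein}, and it corresponds to the sharp bound for affine phase retrieval in \cite{GSWX}.
For smaller subspaces the question does not seem to have been asked. The results above only place the answer between $3N-2$ and $4N-4$, even if the excluded subspace has codimension two.

In this work, we determine the trade-off.
Let $L(N,n)$ be the least number of vectors which recover all signals outside a given subspace of dimension $n$ and codimension $k=N-n$, where $1\le n\le N-1$.
Let $\kappa$ be the exponent of $2$ in $\binom{N+k-2}{k-1}$. We prove that
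\begin{equation}
\label{equ:Main}
	4N-3-n-2\kappa\ \le\ L(N,n)\ \le\ 4N-3-n\;.
\end{equation}
One always has $\kappa<\log_2(2N)$. Moreover, $\kappa=0$ for all $n$ if $N=2^a+1$, and for a positive proportion of all $N$ if $k$ is fixed.
So the two familiar numbers $3N-2$ and $4N-4$ are the ends of one straight line.

Sec.~\ref{sec:Vectors} gives the measurement vectors and a recovery algorithm of complexity $\mathcal O(N^2)$.
It uses sums along the antidiagonals of $xx^*$, as in \cite{HMW}, and obtains them by sampling polynomials, as in \cite{BH,Kech}. Comparing two intensity patterns with and without a known reference is also an old idea \cite{KH}.
The new ingredient is a reference of low degree which is formed from the unknown signal itself.
Sec.~\ref{sec:Lower} proves the lower bound.
It applies Finkelstein's argument to a whole projective space of signals at once and then uses the integrality method of Atiyah and Hirzebruch \cite{AH}. A related restriction, to the zero set of a single measurement vector in $\C^4$, is used in \cite{HK}.
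Sec.~\ref{sec:Stability} treats noisy measurements.
Finally, Sec.~\ref{sec:SDP} shows that PhaseLift \cite{CSV} needs at most $3N+4k-6$ vectors. This may be compared with the $5N-6$ vectors used in \cite{Kech} for all signals.

\section{Notations and Preliminary Results}
\label{sec:Notations}

Signals are written as $x=(x[1],\dots,x[N])^{\T}\in\C^N$ with $N\ge2$. The inner product is $\langle x,y\rangle=y^*x$, and $e_1,\dots,e_N$ is the canonical basis.
The real space $\HH_N$ of Hermitian $N\times N$ matrices carries the Frobenius norm.
Matrices $V_1,\dots,V_L\in\HH_N$ define the measurement mapping
\[
	\A:\HH_N\to\R^L\;,\qquad \A(X)=\{\Tr(V_lX)\}_{l=1}^L\;.
\]
We speak of \emph{measurement vectors} if $V_l=v_lv_l^*$, so that $\A(xx^*)=\{|\langle x,v_l\rangle|^2\}_{l=1}^L$.
A signal $x$ is \emph{recoverable} if $\A(yy^*)=\A(xx^*)$ implies $yy^*=xx^*$ for every $y\in\C^N$.

Let $B\subset\C^N$ be a subspace of dimension $n$, $1\le n\le N-1$. Throughout, $k=N-n$.
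By $L(N,n)$ we denote the least number of measurement vectors, and by $L_{\HH}(N,n)$ the least number of Hermitian matrices, for which every $x\notin B$ is recoverable.
An invertible linear change of coordinates maps $B$ onto any other subspace of the same dimension, and it preserves the rank of every $V_l$. Hence both numbers depend only on $N$ and $n$, and for the constructions we may take
\[
	B_k=\{x\in\C^N : x[1]=\dots=x[k]=0\}\;.
\]

We write $\kappa=\kappa(N,k)$ for the exponent of $2$ in $\binom{N+k-2}{k-1}$.
By Kummer's theorem, $\kappa$ is the number of carries in the binary addition of $N-1$ and $k-1$. In particular $2^\kappa\le N+k-2<2N$.

The following local form of a standard observation \cite{Finkelstein,BCMN} will be needed in Secs.~\ref{sec:Lower} and~\ref{sec:Stability}.

\begin{lemma}
\label{lem:Tangent}
Let $U\subset\C^N\setminus\{0\}$ be a non-empty open set such that $\A(yy^*)=\A(zz^*)$ with $y,z\in U$ implies $yy^*=zz^*$. Then, for $x\in U$ and $h\in\C^N$,
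\[
	\A(xh^*+hx^*)=0\quad\Longrightarrow\quad h\in\I\R\,x\;.
\]
If $\A$ is given by measurement vectors, then these span $\C^N$.
\end{lemma}

\begin{proof}
For small $t>0$ the signals $x\pm th$ lie in $U$. Their outer products differ by $2t(xh^*+hx^*)$, so they have the same measurements. Therefore $xh^*+hx^*=0$.
Applying this matrix to $x$ gives $h=\lambda x$ with $\lambda\in\C$, and then $\re\lambda=0$.
If $h$ is orthogonal to all measurement vectors, the implication applies to $h$ and to $\I h$, which forces $h=0$.
\end{proof}

The lower bound rests on two classical facts about vector bundles.
Let $\eta$ be the dual of the tautological line bundle over $\CP^j$ and let $\tau=c_1(\eta)$, so that $H^*(\CP^j;\mathbb Q)=\mathbb Q[\tau]/(\tau^{j+1})$.

\begin{theorem}[\cite{Atiyah}, \cite{AH}, \cite{LM}]
\label{thm:Top}
Let $\sigma=\E^{\tau}-1$.
\begin{enumerate}
\item The Chern character of every complex vector bundle over $\CP^j$ has integer coefficients in the basis $1,\sigma,\dots,\sigma^j$.
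\item Let $F$ be an oriented real vector bundle of rank $2s+1$ over $\CP^j$, with total Pontryagin class formally factored as $\prod_{i=1}^s(1+y_i^2)$. Let $c\in H^2(\CP^j;\mathbb Z)$ reduce to $w_2(F)$ modulo $2$. Then there is a complex vector bundle $\Delta$, the spinor bundle of the corresponding $\mathrm{Spin}^c$ structure, with
\[
	\ch\Delta=2^s\,\E^{c/2}\prod_{i=1}^s\cosh(y_i/2)\;.
\]
\end{enumerate}
\end{theorem}

\section{Measurement Vectors and Reconstruction}
\label{sec:Vectors}

This section constructs $3N+k-3=4N-3-n$ vectors which recover every signal outside $B_k$.

\subsection{The ensemble and its antidiagonal sums}

Put $\theta_p=\max\{k+1-p,0\}$ for $p=1,\dots,N$. These weights vanish for $p>k$ and satisfy
\begin{equation}
\label{equ:Theta}
	\theta_p>\theta_q\ge0\qquad\text{whenever } p\le k \text{ and } p<q\le N\;.
\end{equation}
For $t\in\R$ define the real vectors
\[
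	a(t)=\sum_{p=1}^N t^{N-p}\,e_p\qquad\text{and}\qquad d(t)=\sum_{p=1}^k\theta_p\,t^{k-p}\,e_p\;.
\]
Fix distinct real numbers $t_1,\dots,t_{2N-1}$. The ensemble $\Gamma_k$ consists of the vectors
\begin{equation}
\label{equ:Ensemble}
\begin{array}{ll}
	a(t_l)\;, & l=1,\dots,2N-1\;,\\[0.5ex]
	a(t_l)-\I\,d(t_l)\;,\qquad & l=1,\dots,N+k-2\;.
\end{array}
\end{equation}
For $X\in\HH_N$ we introduce the real numbers
\begin{align}
	f_s(X)&=\sum_{p+q=s}[X]_{p,q}\;,\label{equ:f}\\
	g_s(X)&=\I\sum_{p+q=s}(\theta_p-\theta_q)\,[X]_{p,q}+\sum_{p+q=s-n}\theta_p\theta_q\,[X]_{p,q}\;,\label{equ:g}
\end{align}
where the sums run over ordered pairs in $\{1,\dots,N\}^2$.

\begin{lemma}
\label{lem:Sums}
For the ensemble $\Gamma_k$, the numbers $f_s(X)$, $2\le s\le 2N$, and $g_s(X)$, $3\le s\le N+k$, are linear functions of $\A(X)$.
\end{lemma}

\begin{proof}
The polynomial
\[
	F(t)=a(t)^{\T}Xa(t)=\sum_{s=2}^{2N}f_s(X)\,t^{2N-s}
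\]
has degree at most $2N-2$. The first group in \eqref{equ:Ensemble} samples it at $2N-1$ points and so determines it.
Subtracting $F(t_l)$ from the measurements of the second group, one obtains $N+k-2$ samples of
\[
	G(t)=(a-\I d)^*X(a-\I d)-a^{\T}Xa=\I\,(d^{\T}Xa-a^{\T}Xd)+d^{\T}Xd=\sum_{s=2}^{N+k}g_s(X)\,t^{N+k-s}\;.
\]
For $s=2$ the first sum in \eqref{equ:g} is zero, and the second is empty because $n\ge1$.
Thus $G$ has degree at most $N+k-3$ and is determined by these samples.
\end{proof}

\subsection{Injectivity and recovery algorithm}

\begin{theorem}
\label{thm:Upper}
Every $x\notin B_k$ is determined among all signals, up to a unimodular factor, by the $2N+2k-3$ numbers
\begin{equation}
\label{equ:Data}
	f_s(xx^*)\;,\quad 2\le s\le N+k\;,\qquad\text{and}\qquad g_s(xx^*)\;,\quad 3\le s\le N+k\;.
\end{equation}
In particular, every $x\notin B_k$ is recoverable from the $4N-3-n$ intensities taken with $\Gamma_k$.
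\end{theorem}

\begin{proof}
Let $x\neq0$ be arbitrary and let $p$ be the position of its first non-zero entry.
Then $f_s(xx^*)=0$ for $s<2p$ and $f_{2p}(xx^*)=|x[p]|^2>0$.
Since $2k\le N+k$, the data \eqref{equ:Data} show whether $x\in B_k$, and otherwise they determine $p\le k$ and $|x[p]|$.
In the latter case we fix the global phase by $x[p]>0$.

Now let $p<q\le N$ and suppose that the truncated signal
\[
	z=(x[1],\dots,x[q-1],0,\dots,0)^{\T}
\]
is already known.
An entry $(i,j)$ of $xx^*-zz^*$ can be non-zero only if $\min\{i,j\}\ge p$ and $\max\{i,j\}\ge q$.
So the only entries with $i+j\le p+q$ which can be non-zero are those at $(p,q)$ and $(q,p)$. They equal $x[p]\,\overline{x[q]}$ and $x[p]\,x[q]$.
Inserting this into \eqref{equ:f} and \eqref{equ:g} yields
\begin{equation}
\label{equ:Recursion}
\begin{split}
	f_{p+q}(xx^*)-f_{p+q}(zz^*)&=2\,x[p]\,\re x[q]\;,\\
	g_{p+q}(xx^*)-g_{p+q}(zz^*)&=2\,(\theta_p-\theta_q)\,x[p]\,\im x[q]\;.
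\end{split}
\end{equation}
Because $3\le p+q\le N+k$, the left hand sides are known. By \eqref{equ:Theta} they determine $x[q]$.
Induction over $q$ proves the first statement, and the second follows from Lemma~\ref{lem:Sums}.
\end{proof}

\begin{remark}
Each of the two intensity patterns $F$ and $F+G$ is a polynomial of degree up to $2N-2$. The saving arises because their leading $n+1$ coefficients agree, so that these have to be measured only once.
\end{remark}

The proof amounts to the following procedure.

\begin{algo}
The intensities of $x$ for the vectors \eqref{equ:Ensemble} are given.
\begin{enumerate}
\item Interpolate $F$ and then $G$ to obtain the numbers \eqref{equ:Data}.
\item Find the least $p\le k$ with $f_{2p}\neq0$. If there is none, report that $x\in B_k$.
\item Set $x[1]=\dots=x[p-1]=0$ and $x[p]=\sqrt{f_{2p}}$.
\item For $q=p+1,\dots,N$ compute $x[q]$ from \eqref{equ:Recursion}.
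\end{enumerate}
\end{algo}

On exact data this takes $\mathcal O(N^2)$ arithmetic operations and one square root.

\section{Optimality of the Number of Measurements}
\label{sec:Lower}

A measurement which vanishes at $x$ also has zero derivative at $x$. The remaining measurements must then have an injective derivative on their own, apart from the phase direction.
If this holds for all non-zero $x$ in a subspace, one obtains an embedding of a vector bundle into a trivial bundle.
The first subsection bounds the rank of such a trivial bundle, and the second applies this to phase retrieval.

\subsection{A preliminary result on vector bundles}

We write $N\eta$ for the sum of $N$ copies of $\eta$, regarded as a real bundle of rank $2N$. The next lemma is an instance of the method of \cite{AH}.

\begin{lemma}
\label{lem:Bundle}
Let $Q$ be a real vector bundle of rank $r$ over $\CP^{k-1}$ such that $N\eta\oplus Q$ is trivial. Then $r\ge2(k-1-\kappa)$.
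\end{lemma}

\begin{proof}
Let $s=\lfloor r/2\rfloor$. After adding a trivial line if $r$ is even, we may assume that $Q$ has rank $2s+1$.
The base is simply connected, so $Q$ is orientable. By the Whitney sum formula, $w_2(Q)$ is the reduction of $c=-N\tau$.

The rational class $\prod_i\cosh(y_i/2)$ is multiplicative under Whitney sums. It equals $1$ for a trivial bundle and $\cosh(\tau/2)$ for $\eta$. For $Q$ it is therefore $\cosh(\tau/2)^{-N}$.
Part~2 of Theorem~\ref{thm:Top} provides a complex bundle $\Delta$ with
\[
	\ch\Delta=2^s\,\E^{-N\tau/2}\cosh(\tau/2)^{-N}=2^s\Big(\frac{1+\E^\tau}{2}\Big)^{-N}=2^s\Big(1+\frac{\sigma}{2}\Big)^{-N}\;.
\]
The coefficient of $\sigma^{k-1}$ is $\pm\,2^{s-(k-1)}\binom{N+k-2}{k-1}$. It is an integer by Part~1 of Theorem~\ref{thm:Top}. Hence $s\ge k-1-\kappa$, and $r\ge2s$ gives the claim.
\end{proof}

\begin{remark}
For $\kappa=0$, Stiefel--Whitney classes are enough. Indeed, $w(Q)=(1+\tau)^{-N}$ modulo $2$, so $w_{2k-2}(Q)\neq0$ and $r\ge2k-2$. All exact values below need only this case.
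\end{remark}

\subsection{Bounds on the number of measurements}

\begin{theorem}
\label{thm:Lower}
Let $V_1,\dots,V_L\in\HH_N$, let $U$ be an open set as in Lemma~\ref{lem:Tangent}, and let $W\subset\C^N$ be a $k$-dimensional subspace with $W\setminus\{0\}\subset U$.
Then at least $2N+2k-3-2\kappa$ of the matrices $V_l$ satisfy $V_lW\neq\{0\}$.
\end{theorem}

\begin{proof}
Let $V_1,\dots,V_M$ be the matrices which do not annihilate $W$.
Over the projective space $\mathbb P(W)\cong\CP^{k-1}$, the fibre of $N\eta$ at a line $\ell$ is $\operatorname{Hom}_{\C}(\ell,\C^N)$.
For an element $\varphi$ of this fibre choose a unit vector $x\in\ell$, set $h=\varphi(x)$, and define
\[
	J(\varphi)=\big(\re(x^*V_1h),\dots,\re(x^*V_Mh),\ \im(x^*h)\big)\in\R^{M+1}\;.
\]
Another choice of $x$ multiplies $x$ and $h$ by the same unimodular number and leaves $J(\varphi)$ unchanged.
So $J$ is well defined, continuous, and real linear on each fibre.

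Suppose that $J(\varphi)=0$. For $l>M$ we have $x^*V_l=0$. Hence
\[
	\Tr\big(V_l(xh^*+hx^*)\big)=2\re(x^*V_lh)=0\qquad\text{for all } l=1,\dots,L\;.
\]
Lemma~\ref{lem:Tangent} gives $h=\I\lambda x$ with $\lambda\in\R$, and $\lambda=\im(x^*h)=0$.
Thus $J$ embeds $N\eta$ into the trivial bundle of rank $M+1$.
Its orthogonal complement has rank $M+1-2N$, which is at least $2(k-1-\kappa)$ by Lemma~\ref{lem:Bundle}.
\end{proof}

Together with Sec.~\ref{sec:Vectors}, this gives the main result of the paper.

\begin{theorem}
\label{thm:Main}
Let $1\le n\le N-1$, $k=N-n$ and $\kappa=\kappa(N,k)$. Then
\begin{alignat*}{2}
	4N-3-n-2\kappa&\ \le\ L(N,n)&&\ \le\ 4N-3-n\;,\\
	4N-3-2n-2\kappa&\ \le\ L_{\HH}(N,n)&&\ \le\ 4N-3-2n\;.
\end{alignat*}
The lower bounds remain valid if signals outside $B$ only have to be distinguished from each other.
\end{theorem}

\begin{proof}
The numbers \eqref{equ:Data} are real linear functionals of $xx^*$, and $2N+2k-3=4N-3-2n$. So Theorem~\ref{thm:Upper} gives both upper bounds.
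For the lower bounds let $U=\C^N\setminus B$.
Theorem~\ref{thm:Lower}, with any linear complement $W$ of $B$, gives the bound for $L_{\HH}$.

Now let $V_l=v_lv_l^*$. The vectors $v_l$ span $\C^N$ by Lemma~\ref{lem:Tangent}, so the restrictions of the functionals $\langle\cdot,v_l\rangle$ to $B$ span the dual space of $B$.
After renumbering, the first $n$ of them form a basis of it. Then
\[
	W=\{x\in\C^N:\langle x,v_1\rangle=\dots=\langle x,v_n\rangle=0\}
\]
has dimension $k$ and meets $B$ only in $0$.
The matrices $V_1,\dots,V_n$ annihilate $W$. Theorem~\ref{thm:Lower} therefore shows that $L-n\ge4N-3-2n-2\kappa$.
\end{proof}

\begin{corollary}
\label{cor:Exact}
If the binary expansions of $N-1$ and $k-1$ have no digit $1$ in a common position, then
\[
	L(N,n)=4N-3-n\qquad\text{and}\qquad L_{\HH}(N,n)=4N-3-2n\;.
\]
This applies whenever $N\equiv1\pmod{2^a}$ and $k\le2^a$. In particular it applies to every $1\le n\le N-1$ if $N=2^a+1$.
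\end{corollary}

\begin{proof}
There is no carry in the addition of $N-1$ and $k-1$, so $\kappa=0$.
\end{proof}

For example, if $N$ is odd, exactly $3N-1$ vectors are needed to recover all signals with $(x[1],x[2])\neq(0,0)$.
In all cases of Corollary~\ref{cor:Exact}, the restriction to intensity measurements costs exactly $n=\dim B$ more than arbitrary Hermitian measurements.

\begin{remark}
Theorem~\ref{thm:Main} also says how badly a small ensemble must fail.
Let $N=2^a+1$ and $3N-2\le L\le4N-5$. Then the signals which are not recoverable from any given $L$ vectors span a subspace of dimension at least $4N-3-L$. The ensembles \eqref{equ:Ensemble} attain this dimension.
\end{remark}

\begin{remark}
Some arithmetic condition is necessary for the equalities in Corollary~\ref{cor:Exact}.
For vectors, $L(N,1)$ is the classical minimal number for all signals, since a spanning ensemble determines the norm of a signal on a known line. Thus $L(4,1)=11<12$ by \cite{Vinzant,HK}.
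For matrices, let $N\ge4$ be even and $k=2$. Four measurements determine $(x[1],x[2])$ up to a phase. Split the other entries into pairs $(u,w)$ and measure the real and imaginary parts of
\[
	\overline{x[1]}\,u+x[2]\,\overline{w}\qquad\text{and}\qquad\overline{x[2]}\,u-x[1]\,\overline{w}\;.
\]
This linear system for $(u,\overline w)$ has determinant $-|x[1]|^2-|x[2]|^2$. Hence $L_{\HH}(N,N-2)\le2N$, whereas the value for odd $N$ is $2N+1$.
\end{remark}

\begin{remark}
The second ensemble in \cite{PYB} excludes a finite union of subspaces.
If these have dimension at most $n$, a generic $k$-dimensional subspace meets their union only in $0$. So Theorem~\ref{thm:Lower} still gives $L\ge4N-3-2n-2\kappa$.
For Hermitian measurements, a union therefore saves at most $2\kappa$ more than a single subspace. For measurement vectors the corresponding question is left open.
\end{remark}

\begin{remark}
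There is no such trade-off for real signals and real vectors. Enlarge $B$ to a hyperplane. As in the proof of Theorem~\ref{thm:Main}, some $x\notin B$ is orthogonal to $N-1$ of the vectors. By the argument of Lemma~\ref{lem:Tangent}, the other vectors have to span $\R^N$. Hence $2N-1$ vectors are needed, and this number already suffices for all real signals \cite{BCE}.
\end{remark}

\section{Stability Analysis}
\label{sec:Stability}

We now consider disturbed data $\widetilde b=\A(xx^*)+\nu$ with an arbitrary noise vector $\nu\in\R^L$.
As in \cite{PYB}, the signal has to keep a distance from the excluded subspace. For $0<\mu\le1$ let
\[
	\mathcal S(\mu)=\{x\neq0:\dist(x,B_k)\ge\mu\|x\|\}\;.
\]

\begin{theorem}
\label{thm:Stability}
For the ensemble $\Gamma_k$ and every $0<\mu\le1$ there is a constant $C$ such that
\begin{equation}
\label{equ:Lipschitz}
	\|xx^*-yy^*\|\le C\,\|\A(xx^*)-\A(yy^*)\|\qquad\text{for all } x\in\mathcal S(\mu),\ y\in\C^N\;.
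\end{equation}
If $x\in\mathcal S(\mu)$ and $\widetilde x$ minimizes $\|\A(yy^*)-\widetilde b\|$ over $y\in\C^N$, then $\|xx^*-\widetilde x\widetilde x^*\|\le2C\|\nu\|$.
\end{theorem}

\begin{proof}
We use the usual compactness argument (cf.\ \cite{CCD}). If \eqref{equ:Lipschitz} fails, there are unit vectors $x_j\in\mathcal S(\mu)$ and vectors $y_j$ such that $H_j=y_jy_j^*-x_jx_j^*\neq0$ and $\A(H_j)/\|H_j\|\to0$.
We choose the phase of $y_j$ so that $x_j^*y_j\ge0$, and we pass to subsequences where necessary.

If $\|y_j\|\to\infty$, then $H_j/\|H_j\|\to uu^*$ for a unit vector $u$ with $\A(uu^*)=0$. This is impossible because $\Gamma_k$ spans $\C^N$.
So we may assume that $x_j\to x\in\mathcal S(\mu)$ and $y_j\to y$, where $\A(yy^*)=\A(xx^*)$ and $x^*y\ge0$. Theorem~\ref{thm:Upper} gives $y=x$.
The unit vectors $(y_j-x_j)/\|y_j-x_j\|$ converge to some $h$ with $\im(x^*h)=0$, and $H_j/\|y_j-x_j\|\to xh^*+hx^*$.
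This limit is annihilated by $\A$. Lemma~\ref{lem:Tangent} now yields $h=0$, a contradiction.

The last statement follows from $\|\A(\widetilde x\widetilde x^*)-\A(xx^*)\|\le2\|\nu\|$.
\end{proof}

\begin{remark}
The constant depends on $N$, $k$, $\mu$ and the nodes $t_l$, and no estimate for it is claimed. The ensemble $\Gamma_k$ is designed only to keep the number of measurements low. It does not share the sparsity or the realization by masks of the ensembles in \cite{PYB}.
\end{remark}

\section{Signal Recovery via SDP}
\label{sec:SDP}

PhaseLift \cite{CSV} searches for $xx^*$ by means of the program
\begin{equation}
\label{equ:SDP}
	\text{minimize}\quad\Tr(X)\qquad\text{subject to}\quad\A(X)=\A(xx^*)\;,\quad X\succeq0\;.
\end{equation}
We show that excluding $B_k$ also leads to small ensembles for this program. Consider
\begin{align*}
	\Gamma_k'&=\Gamma_k\cup\{e_2,\dots,e_D\}\;,\qquad\text{where } D=\lfloor(N+k)/2\rfloor\;,\\
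	\Gamma_k''&=\{e_1,\dots,e_k\}\cup\{a(t_l)+\zeta\,d(t_l):\ \zeta^3=1,\ l=1,\dots,N+k-2\}\;.
\end{align*}
These ensembles have $3N+k-4+D$ and $3N+4k-6$ vectors, respectively.
Supplementing antidiagonal sums by diagonal entries is an idea from \cite{Chen,Kech}. Here only a part of the diagonal is required.

\begin{theorem}
\label{thm:SDP}
For each of the ensembles $\Gamma_k'$ and $\Gamma_k''$ and every $x\notin B_k$, the matrix $xx^*$ is the only feasible point of \eqref{equ:SDP}.
\end{theorem}

\begin{proof}
Let $X$ be feasible and $H=X-xx^*$, so that $\A(H)=0$. We first list the linear equations satisfied by $H$.

For $\Gamma_k'$, Lemma~\ref{lem:Sums} gives $[H]_{1,1}=f_2(H)=0$ and
\begin{equation}
\label{equ:Eq1}
	f_s(H)=g_s(H)=0\;,\qquad 3\le s\le N+k\;.
\end{equation}
For $\Gamma_k''$, multiply the three equations at the node $t_l$ by $\zeta$ and add them. This gives $d(t_l)^{\T}Ha(t_l)=0$.
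Since $[H]_{1,1}=0$, the polynomial $d(t)^{\T}Ha(t)$ has degree at most $N+k-3$. So it vanishes identically, which means
\begin{equation}
\label{equ:Eq2}
	\sum_{i+j=s}\theta_i\,[H]_{i,j}=0\;,\qquad 3\le s\le N+k\;.
\end{equation}
Put $K=D$ in the first case and $K=k$ in the second.
In both cases $K\ge k$ and $[H]_{i,i}=0$ for $i\le K$. Moreover, an equation of index $s$ involves only entries $(i,j)$ with $i+j\le s$ and $\min\{i,j\}\le K$.

Let $p\le k$ be the position of the first non-zero entry of $x$.
For $i<p$ we have $[X]_{i,i}=0$. As $X\succeq0$, the $i$-th rows of $X$ and of $H$ vanish.
We show by induction that $[H]_{p,q}=0$ for all $q\ge p$. The case $q=p$ is known.

Let $q>p$ and assume that $[H]_{p,j}=0$ for $p\le j<q$. For $p\le i,j<q$ we then have
\[
	[H]_{i,j}=[X]_{i,j}-\frac{[X]_{i,p}\,[X]_{p,j}}{[X]_{p,p}}\;.
\]
So this block of $H$ is a Schur complement in a principal submatrix of $X$, bordered by zeros, and it is positive semidefinite.
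Its rows and columns with index at most $K$ vanish, because their diagonal entries do.
Consequently, only $[H]_{p,q}$ and its conjugate remain in the equations of index $s=p+q$.
In \eqref{equ:Eq1} these equations read
\[
	\re[H]_{p,q}=0\qquad\text{and}\qquad(\theta_p-\theta_q)\im[H]_{p,q}=0\;,
\]
and in \eqref{equ:Eq2} one gets $\theta_p[H]_{p,q}+\theta_q\overline{[H]_{p,q}}=0$. By \eqref{equ:Theta}, $[H]_{p,q}=0$ in both cases.

Thus the whole $p$-th row of $H$ is zero, and the Schur complement argument shows that $H\succeq0$.
Then $v^*Hv=0$ implies $Hv=0$ for every measurement vector $v$.
The ensemble $\Gamma_k'$ spans $\C^N$ because $\Gamma_k$ does. The ensemble $\Gamma_k''$ spans $\C^N$ because it contains $e_1,\dots,e_k$ and the last $n$ coordinates of its other vectors form a Vandermonde system with $N+k-2\ge n$ nodes.
Hence $H=0$.
\end{proof}

\begin{corollary}
For every subspace $B\subset\C^N$ of codimension $k$, $1\le k\le N-1$, there are
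\[
	\min\big\{\,3N+4k-6\,,\ 3N+k-4+\lfloor(N+k)/2\rfloor\,\big\}
\]
measurement vectors for which \eqref{equ:SDP} recovers every $x\notin B$.
\end{corollary}

\begin{proof}
An invertible change of coordinates preserves the semidefinite cone, and hence the uniqueness of the feasible point in Theorem~\ref{thm:SDP}.
\end{proof}

For $k=1$ this count is the optimal $3N-2$, and for $k=N-1$ it is the count $5N-6$ of \cite{Kech}. For $k\ge2$ it is not claimed to be optimal.

\section{Summary}
\label{sec:Summary}

Giving up the signals of an $n$-dimensional subspace of $\C^N$ reduces the number of intensity measurements to $4N-3-n$, and the number of Hermitian measurements to $4N-3-2n$.
Both counts are attained by explicit measurements with a recursive reconstruction.
They are the exact minima whenever $\binom{N+k-2}{k-1}$ is odd, where $k=N-n$. This settles the entire trade-off in the dimensions $N=2^a+1$.
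In the remaining cases a gap of less than $2\log_2(2N)$ is left. For $n=1$, closing it is the classical problem of the minimal number of measurements.

The intensity measurements are Lipschitz stable at a fixed relative distance from the excluded subspace, and $3N+\mathcal O(k)$ vectors suffice for recovery by semidefinite programming.

\end{document}
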